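# Lower confidence limits for the Gini index under infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When incomes have infinite variance, the sample Gini index is not asymptotically normal, and the usual interval "estimate ± $z$ standard errors" loses its justification. We ask whether the lower endpoint of that interval can still be trusted. For every $z\ge0$ we compute its exact worst-case asymptotic error probability over all populations with a finite mean and at least three possible incomes. The answer is
$$\Psi(z)=\sup_{k\ge1}P(\Gamma_k\le k-z\sqrt k),$$
where $\Gamma_k$ is a gamma variable of integer shape $k$. This function equals the Gaussian tail $\Phi(-z)$ for $z\ge1$ and is strictly larger for $z<1$. So the usual lower limit is valid for all these populations exactly when its nominal level is at least $\Phi(1)\approx84.13\%$. No regular variation or domain of attraction is assumed. We also give a closed-form correction whose error probability is at most $\Psi(z)+O(n^{-1/2})$, uniformly over classes that put no restriction on the rate of tail decay. The main new tool is the solution of an extremal problem for the lower tail of a weighted sum of exponentials with given variance.

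## 1. Introduction

Estimates of the Gini index $g$ are commonly reported with a linearization standard error [5, 13]. Under finite variance, the resulting normal confidence limits are justified by Hoeffding's theory [12]. Wealth data, however, are often modelled with a finite mean and an infinite variance.

Fontanari, Taleb and Cirillo [6] studied this case for regularly varying tails of index $\alpha\in(1,2)$. They found that the estimator has a totally right-skewed stable limit and tends to fall short of $g$, and they questioned the analyses that rely on it. Beare and Kaji [3] have since shown that the root-$n$ limit theory of the Lorenz process requires a finite variance. Confidence bounds can be recovered by modelling the tail [2], at the price of assumptions on its form.

The failure described in [6] has a direction, which suggests a further question. Suppose that a study ignores fat tails, subtracts $1.645$ standard errors from its estimate, and states with 95% confidence that inequality is at least that high. Is the statement still valid?

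The downward bias does not settle this. The heavy tail of the stable limit lies on the side of overestimation, and the standard error is driven by the same few observations as the estimate. Moreover, for a general population the studentized estimator need not have a limit law.

We show that the statement is asymptotically valid, and we find the exact worst case at every level of 50% or more. Table 1 summarizes the result. The worst case meets the nominal value at one standard error and coincides with it from there on.

**Table 1.** Asymptotic probability that "estimate minus $z$ standard errors" exceeds the true Gini index.

| $z$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 1.645 | 1.96 |
|---|---|---|---|---|---|---|---|
| Nominal, $\Phi(-z)$ | 0.500 | 0.401 | 0.309 | 0.227 | 0.159 | 0.050 | 0.025 |
| Worst case, $\Psi(z)$ | 0.632 | 0.528 | 0.393 | 0.243 | 0.159 | 0.050 | 0.025 |

The closest probabilistic work concerns self-normalized sums. Logan, Mallows, Rice and Shepp [14] found their limits in stable domains of attraction. Giné, Götze and Mason [9] proved that stochastically bounded self-normalized sums are sub-Gaussian, with constants depending on the law. They also proved that the limit is standard normal only in the normal domain of attraction. Hence normal approximations such as [4] cannot give our bound.

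We use instead a test proposed by Gaffke [8], whose validity was recently proved by Vlassis and Thomas [19]. Its efficiency for bounded means is studied in [16]. Fu et al. [7] turned that theorem into sharp inequalities of Feige's type by bounding Gaffke's statistic on the event of interest. We borrow this strategy, and our value $\Psi(0)=1-1/e$ corresponds to Feige's constant.

For a studentized event, the strategy leads to an extremal problem for weighted exponential sums with fixed variance. Székely and Bakirov [18] treated problems of this kind with a fixed mean. Hallman [11] showed that, with a fixed variance, the comparisons are governed by certain inflection points, whose location he left as a conjecture for weights of both signs. We use the same first-order variations, and then solve the lower-tail problem for nonnegative weights through a differential equation for the inflection point.

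Section 2 states the main theorem, and Section 3 presents the tools behind it. Section 4 specializes to Paretian tails. Section 5 gives the correction and its finite-sample bound, and Section 6 concludes. The longer proofs are collected in a technical Appendix.

## 2. Asymptotics of the lower limit under a finite mean

Let $\mathcal F$ be the set of distributions on $(0,\infty)$ that have a finite mean and at least three points of support. Let $X,X_1,X_2,\dots$ be i.i.d. with law $F\in\mathcal F$, mean $\mu$ and survival function $\bar F$. Write $F_n$ for the empirical c.d.f. and $\bar X$ for the sample mean. The Gini index and its estimator are
$$g=\frac{E|X_1-X_2|}{2\mu},\qquad G_n=\frac{\sum_{i,j}|X_i-X_j|}{2n^2\bar X}.$$
Both are smaller than one. The influence function of $g$ is $\varphi/\mu$. The function $\varphi$ and its sample version are
$$\varphi(x)=E|x-X|-g(x+\mu),\qquad \hat\varphi_i=\frac1n\sum_j|X_i-X_j|-G_n(X_i+\bar X).$$
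The usual standard error and lower confidence limit are
$$s_n=\frac{(\sum_i\hat\varphi_i^2)^{1/2}}{n\bar X},\qquad L_n(z)=G_n-zs_n .$$

### 2.1 Reduction to a self-normalized sum

Put
$$S_n=\sum_i\varphi(X_i),\qquad V_n=\Big(\sum_i\varphi(X_i)^2\Big)^{1/2},\qquad W_n=n\int_0^\infty(F_n-F)^2dx,$$
and
$$\rho_n=\frac{1-g}{1-G_n},\qquad A_n=n\bar X(G_n-g),\qquad B_n=n\bar X\rho_ns_n .$$
Thus $L_n(z)>g$ if and only if $\rho_nA_n>zB_n$.

**Lemma 1.** *We have $E\varphi(X)=0$, $P(\varphi(X)\ne0)>0$ and $EW_n=g\mu$. For all $x\ge0$,*
$$\varphi(x)\ge-g\mu,\qquad |\varphi(x)-(1-g)x|\le2\mu. \tag{1}$$
*For every sample,*
$$A_n=S_n-W_n,\qquad |B_n-V_n|\le\frac{|S_n|}{\sqrt n}+\frac{2|A_n|}{\sqrt{n(1-G_n)}}+2\sqrt{W_n\bar X}. \tag{2}$$

The remainder $W_n$ is the one that appears for integrated quantiles in [3]. The second part of (2) shows that it also controls the error in the standard error. The first part and the law of large numbers give $G_n\to g$ and $\rho_n\to1$ in probability.

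### 2.2 The worst-case error probability

Let $E_0,E_1,\dots$ be independent standard exponential variables and $\Gamma_k=E_1+\dots+E_k$. Define
$$q_k(z)=P(\Gamma_k\le k-z\sqrt k),\qquad \Psi(z)=\sup_{k\ge1}q_k(z).$$

**Theorem 2.**

*(i) For every $F\in\mathcal F$ and every $z\ge0$,*
$$\limsup_{n\to\infty}P(L_n(z)>g)\le\Psi(z). \tag{3}$$

*(ii) For every $\alpha\in(1,2)$ there is an absolutely continuous $F\in\mathcal F$, with $\bar F(x)=O(x^{-\alpha})$, for which (3) is an equality for all $z\ge0$. For the same $F$ and all $z\ge0$, the upper limit satisfies*
$$\liminf_{n\to\infty}P(g\le G_n+zs_n)=0 .$$

*(iii) $\Psi(z)=\Phi(-z)$ for $z\ge1$, and $\Psi(z)>\Phi(-z)$ for $0\le z<1$. For $0\le z\le(\sqrt3-1)/\sqrt2$, we have $\Psi(z)=1-e^{z-1}$.*

Some failure of upper limits is to be expected from the argument of Bahadur and Savage [1], since a sample cannot rule out unseen wealth. The theorem shows that lower limits at conventional levels need no adjustment at all.

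The estimator in [6] is $nG_n/(n-1)$, which exceeds $G_n$ by at most $1/n$. Almost surely $\hat\varphi_i\to\varphi(X_i)$ for each $i$, so $ns_n\to\infty$ by Fatou's lemma. Since $\Psi$ is continuous (Section 3.2), the bound (3) and its sharpness hold for that estimator too, for every $z>0$.

## 3. Weighted sums of exponentials

### 3.1 A recap on Gaffke's test

For a fixed vector $\xi\in[-1,\infty)^n$, let
$$K(\xi)=P\Big(\sum_{i=1}^n\xi_iE_i\le E_0\Big).$$
Equivalently, $K(\xi)=P(\sum_{i=1}^n(1+\xi_i)D_i\le1)$, where $(D_0,\dots,D_n)$ is uniform on the probability simplex. This is Gaffke's statistic for the nonnegative observations $1+\xi_i$. The following is the only recent result on which our proofs depend.

**Theorem 3** (Vlassis and Thomas [19]). *If $\xi_1,\dots,\xi_n$ are independent random variables with $\xi_i\ge-1$ and $E\xi_i\le0$, then $P(K(\xi_1,\dots,\xi_n)\le\delta)\le\delta$ for all $\delta\ge0$.*

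By (1), this applies to $\xi_i=\varphi(X_i)/\mu$.

### 3.2 The extremal lower tail

**Theorem 4.** *Let $z\ge0$, and let $a_1,\dots,a_r\ge0$ satisfy $\sum a_i^2=1$. Then*
$$P\Big(\sum_{i=1}^ra_i(E_i-1)\le-z\Big)\le\max_{1\le k\le r}q_k(z).$$

The bound is attained by taking $k$ equal weights and setting the others to zero.

We shall use the fact that a log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ [15, Lemma 5.5]. Every nonzero linear combination of the $E_i$ has a log-concave density. In particular each $q_k$, and hence $\Psi$, is 1-Lipschitz.

The weights in $K$ may be negative. They are bounded below, however, and this makes their effect small.

**Lemma 5.** *Let $\xi\in[-1,\infty)^n$, $S=\sum\xi_i$ and $V=(\sum\xi_i^2)^{1/2}>0$.*

*(i) If $z,u\ge0$ and $S\ge zV-u$, then $K(\xi)\le\Psi(z)+(u+8)/V$.*

*(ii) If $n+S>0$, then $K(\xi)\le 4en/(n+S)+1/n$.*

## 4. The Paretian case

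We now return to the populations considered in [6].

**Corollary 1.** *Let $\bar F$ be regularly varying with index $-\alpha$, where $1<\alpha<2$. Then $(G_n-g)/s_n$ converges in distribution to the totally right-skewed self-normalized limit $T_\alpha$ of [14], and*
$$P(T_\alpha>z)\le\Phi(-z)\qquad\text{for all }z\ge1 .$$
*If $\alpha\le1/\Phi(1)\approx1.19$, this inequality holds for all $z\ge0$.*

*Proof.* By (1), $\varphi(X)$ is centered, is bounded below, and has a regularly varying right tail of index $-\alpha$. Hence $S_n/V_n$ converges in law to $T_\alpha$ [14]. Since $V_n\to\infty$ and $W_n=O_P(1)$, (2) gives $(A_n-S_n)/V_n\to0$ and $B_n/V_n\to1$ in probability. So $(G_n-g)/s_n=\rho_nA_n/B_n$ has the same limit. The inequality for $z\ge1$ follows from Theorem 2 and the portmanteau theorem.

The sign of $T_\alpha$ is that of a centered, totally right-skewed stable variable. Thus $P(T_\alpha>0)=1-1/\alpha$, which is at most $\Phi(-1)$ when $\alpha\le1/\Phi(1)$. ∎

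The last assertion covers the Pareto law with $\alpha=1.1$, the leading example of [6].

## 5. A finite-sample correction

Theorem 2 fixes $F$ and lets $n$ grow. As stressed in [6], such limits may be approached very slowly under fat tails. The obstacle here is the factor $\rho_n$, which is far from one whenever a single observation holds a sizeable share of the sample's wealth.

This factor disappears if the delta method is applied to the odds $G_n/(1-G_n)$ and the result is transformed back. We obtain
$$L_n^*(z)=G_n-\frac{zs_n}{1-zs_n/(1-G_n)},$$
with $L_n^*(z)=-\infty$ if $zs_n\ge1-G_n$. A rearrangement shows that
$$L_n^*(z)>g\iff A_n>zB_n. \tag{4}$$
The correction needs only the reported estimate and standard error. Under finite variance it moves the limit by $O_P(1/n)$.

For $\eta>0$, let
$$\mathcal F_\eta=\{F\in\mathcal F:\ g\le1-\eta,\ \ P(|\varphi(X)|\ge\eta\mu)\ge\eta\}.$$
The second condition keeps the influence function from degenerating. By Lemma 1, every $F\in\mathcal F$ belongs to some $\mathcal F_\eta$. These classes impose neither a rate of tail decay nor uniform integrability.

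**Theorem 6.** *For all $\eta>0$ and $z\ge0$ there is a finite $C(\eta,z)$ such that, for every $n$,*
$$\sup_{F\in\mathcal F_\eta}P(L_n^*(z)>g)\le\Psi(z)+\frac{C(\eta,z)}{\sqrt n}.$$
*For small $\eta$, $\Psi(z)$ cannot be replaced by a smaller number.*

For $z\ge1$, this is one half of a Berry–Esseen bound, at the classical rate, with only a first moment. The constant can be read off the proof, but we have not tried to make it numerically useful.

The uncorrected limit does not have this uniformity.

**Proposition 7.** *If $z\ge0$ and $0<\lambda<1/(1+z)$, then for some $\eta>0$,*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal F_\eta}P(L_n(z)>g)\ge1-e^{-\lambda}.$$

At the nominal 5% level, the right-hand side can exceed 31%.

## 6. Conclusions

Infinite variance affects the two ends of the usual Gini interval differently. The coverage of the upper limit can approach zero. The lower limit keeps its nominal asymptotic coverage for every population in $\mathcal F$, provided that it lies at least one standard error below the estimate. That threshold is exact, and $\Psi$ gives the worst case below it.

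Computing the limit on the odds scale makes the guarantee uniform, with an error of order $n^{-1/2}$ however slowly the estimator converges. These are guarantees of coverage: under very fat tails a valid lower limit may lie far below the true index. We have not determined whether regular variation alone ensures validity for $0<z<1$ when $\alpha>1/\Phi(1)$.

## Technical Appendix

Theorem 2(iii) is proved together with Theorem 4. Theorem 2(i) is deduced from the bound in Theorem 6.

### Proof of Lemma 1

Let $\ell(x)=E\min(x,X)=\int_0^x\bar F$. Then $0\le\ell\le\mu$ and $E\ell(X)=\int\bar F^2=(1-g)\mu$. Since $|x-y|=x+y-2\min(x,y)$,
$$\varphi(x)=(1-g)(x+\mu)-2\ell(x).$$
This gives $E\varphi(X)=0$ and the second part of (1). By Cauchy–Schwarz,
$$2\ell(x)\le2\sqrt{x(1-g)\mu}\le(1-g)x+\mu,$$
which gives the first part. Also $EW_n=\int F\bar F=g\mu$.

The function $\varphi$ is convex and continuous, with right derivative $1-g-2\bar F$. If $\varphi(X)=0$ almost surely, then $\varphi$ vanishes at three support points $x_1<x_2<x_3$, and hence on $[x_1,x_3]$. Then $F$ is constant on $(x_1,x_3)$, contradicting the choice of $x_2$.

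Write $\bar\ell=n^{-1}\sum\ell(X_i)=\int\bar F\bar F_n$. Expanding a square gives
$$\bar X(1-G_n)=\int\bar F_n^2=2\bar\ell-(1-g)\mu+W_n/n, \tag{5}$$
which rearranges to $A_n=S_n-W_n$.

Let $\hat\ell_i=\int_0^{X_i}\bar F_n$, so that $\hat\varphi_i=(1-G_n)(X_i+\bar X)-2\hat\ell_i$. The vector $(\rho_n\hat\varphi_i)$ has sum zero and Euclidean norm $B_n$. Up to an additive constant, it differs from $(\varphi(X_i))$ by
$$-2(\rho_n-1)\hat\ell_i-2(\hat\ell_i-\ell(X_i)).$$
Centering a vector does not increase its norm, and it changes the norm of $(\varphi(X_i))$ by at most $|S_n|/\sqrt n$. It remains to bound the norms of the two displayed terms.

We have $0\le\hat\ell_i\le\bar X$ and $\sum\hat\ell_i=n\bar X(1-G_n)$. Also $\rho_n-1=A_n/(n\bar X(1-G_n))$. Therefore
$$(\rho_n-1)^2\sum_i\hat\ell_i^2\le\frac{A_n^2}{n(1-G_n)}.$$
By Cauchy–Schwarz, $(\hat\ell_i-\ell(X_i))^2\le X_iW_n/n$, and these bounds sum to $\bar XW_n$. This proves (2). ∎

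### Proof of Theorem 4 and of Theorem 2(iii)

**Step 0: identities.** Let $f$ be the density of $\sum a_iE_i$, with all weights positive. It is jointly smooth in $t>0$ and in the weights. For $c>0$, write $f_c$ for the density obtained by adding one more independent exponential with weight $c$, and put $f_{cd}=(f_c)_d$. Primes denote derivatives in $t$. Laplace transforms give
$$f=f_c+cf_c',\qquad \frac{\partial}{\partial a_i}\int_0^tf=-f_{a_i}(t),\qquad tf=\sum_ia_if_{a_i}. \tag{6}$$
It follows that
$$f_c-f_d=(d-c)f_{cd}',\qquad \Big(\sum_ia_i-t\Big)f=\sum_ia_i^2f_{a_i}'. \tag{7}$$

Let $h$ be such a density with $m\ge4$ weights. It extends to a solution on $\mathbb R$ of $\prod_i(1+a_i\,d/dt)h=0$, with a zero of order $m-1$ at the origin. By Rolle's theorem, a nonzero solution has at most $m-1$ real zeros, counted with multiplicity. So $h'$ has at most one positive zero, and $h''$ has at most two.

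Now $h'$ is first positive and then negative, and it vanishes at $0$ and at infinity. Hence $h''$ has exactly two positive zeros $\tau_1<\tau_2$, both simple. Its signs are $+,-,+$, and $h'(\tau_1)>0>h'(\tau_2)$. For every $c>0$,
$$h_c''(\tau_1)=\frac1c\int_0^{\tau_1}h''(\tau_1-u)e^{-u/c}du>0,\qquad h_c'''(\tau_1)=-\frac{h_c''(\tau_1)}c. \tag{8}$$

**Step 1: the form of a maximizer.** The probability in Theorem 4 is continuous on a compact set of weights, so it has a maximum. We may assume that this maximum is positive. At a maximizer, discard the zero weights and put $t=\sum a_i-z>0$.

By (6), the derivative of $\int_0^{\sum a_j-z}f$ with respect to $a_i^2$ is $f_{a_i}'(t)/2$. By (7), transferring variance from weight $a_j$ to weight $a_i$ therefore changes the probability at the rate
$$\tfrac12(a_j-a_i)f_{a_ia_j}''(t). \tag{9}$$
At the maximizer all the numbers $f_{a_i}'(t)$ are equal. By (7), their common value is $zf(t)\ge0$.

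Suppose that two distinct values $a>b$ occur among the weights, and let $h=f_{ab}$. Then $h''(t)=0$ and $h'(t)=f_a'(t)-bh''(t)\ge0$, so $t=\tau_1$. Since $f_{bc}=h_c+ah_c'$, (8) gives
$$f_{bc}''(t)=(1-a/c)\,h_c''(t),\qquad h_c''(t)>0. \tag{10}$$
A third value $c$ cannot occur, because (9) would force the left-hand side to vanish.

Nor can $b$ occur twice. In that case (10) gives $f_{bb}''(t)<0$. Replace the two squared weights by $b^2+\varepsilon$ and $b^2-\varepsilon$. By (9) and continuity, the probability is strictly increasing for small $\varepsilon>0$, a contradiction.

So either all the positive weights are equal, or they are proportional to $(1,\dots,1,b)$, with $k\le r-1$ ones and $0<b<1$.

**Step 2: the remaining family.** Fix $k\ge1$. For $0\le b\le1$, put $v=k+b^2$ and
$$Q(b)=P(\Gamma_k+bE_0\le k+b-z\sqrt v).$$
Then $Q$ is continuous, $Q(0)=q_k(z)$ and $Q(1)=q_{k+1}(z)$.

For $b>0$, let $f$ now be the density of $\Gamma_k+bE_0$, and let $h=f_{1b}$. Thus $h$ has the weight $1$ repeated $k+1$ times and the weight $b$ twice. At either positive zero of $h''$ we have $f_1'=f_b'=h'$, so (7) gives
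$$(k+b-\tau_j)f(\tau_j)=v\,h'(\tau_j),\qquad j=1,2. \tag{11}$$
In particular $\tau_1<k+b<\tau_2$. Write
$$\tau=\tau_1,\qquad \zeta=k+b-\tau,\qquad w(b)=\zeta/\sqrt v>0 .$$
The function $w$ is smooth on $(0,1]$, because $\tau$ is a simple zero.

After normalizing the weights, an increase of $b$ transfers variance from the large weights to the small one. The threshold $k+b-z\sqrt v$ is smaller than $\tau_2$. Hence, by (9),
$$\operatorname{sign}\frac{dQ}{db}=\operatorname{sign}(z-w(b))\qquad\text{if }0<b<1\text{ and }Q(b)>0. \tag{12}$$
At $b=1$, $h$ is the density of $\Gamma_{k+3}$, so $\tau=k+2-\sqrt{k+2}$ and
$$w(1)=\omega_k:=\frac{\sqrt{k+2}-1}{\sqrt{k+1}}.$$
The sequence $\omega_k$ increases strictly to $1$.

**Step 3: a differential equation for $w$.** In this step all functions of $t$ are evaluated at $\tau$. Put $u_1=(k+1)h_1''$ and $u_2=2bh_b''$. Both are positive by (8).

Differentiate the identity $th=(k+1)h_1+2bh_b$ once, twice and three times. Using $h''=0$, (6) and (8), we obtain respectively
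$$u_1+bu_2=(1+b+\zeta)h'-h,\qquad u_1+u_2=2h',\qquad bu_1+u_2=-b\tau h'''.$$
We also have $f=h+(1+b)h'$, so (11) gives $h=(v/\zeta-1-b)h'$. The first two equations then yield
$$bu_1+u_2=(v/\zeta-\zeta)h',\qquad (1-b)u_2=(v/\zeta-\zeta-2b)h'.$$
The first of these shows that $\zeta^2<v$, that is, $w(b)<1$.

By (6), $\partial h/\partial b=-2h_b'$. For $0<b<1$, implicit differentiation of $h''(\tau)=0$ gives
$$\frac{d\tau}{db}=\frac{2h_b'''}{h'''}=\frac{\tau u_2}{b(bu_1+u_2)}=\frac{\tau\,(v-\zeta^2-2b\zeta)}{b(1-b)(v-\zeta^2)}.$$
Introduce the normalized weights $a=1/\sqrt v$ and $\beta=b/\sqrt v$, which satisfy $ka^2+\beta^2=1$. Since $\sqrt v\,dw/db=1-\beta w-d\tau/db$, we find
$$\sqrt v\,\beta(a-\beta)(1-w^2)\frac{dw}{db}=H(b,w), \tag{13}$$
where
$$\begin{aligned}
H(b,y)&=\beta(a-\beta)(1-\beta y)(1-y^2)-a(ka+\beta-y)(1-y^2-2\beta y)\\
&=y^2-1+2y(a+\beta)-y(1+y^2)(ka^3+\beta^3)-2a\beta y^2 .
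\end{aligned}$$

**Step 4: $w$ is nonincreasing.** Fix $y\in(0,1)$. The weight $\beta$ has positive derivative in $b$, and $da/d\beta=-b/k$. The second expression for $H$ gives
$$\frac1y\frac{dH}{d\beta}=2\Big(1-\frac bk\Big)-2ya\Big(1-\frac{b^2}k\Big)+3(1+y^2)\beta(a-\beta).$$
We claim that this is positive for $0<b<1$. If $k\ge2$, the first term exceeds the second, because $ya\le1/\sqrt2$ and
$$\frac{k-b^2}{k-b}=1+\frac{b(1-b)}{k-b}\le\frac54<\sqrt2 .$$
If $k=1$, then by $a+\beta\le1+a\beta$ the expression equals
$$(1-b)\big[2-2y(a+\beta)+3(1+y^2)a\beta\big]\ge(1-b)\big[2(1-y)+a\beta(3-2y+3y^2)\big]>0 .$$
Thus $\partial H/\partial b>0$ on $(0,1)^2$.

At $b=1$ we have $a=\beta=1/\sqrt{k+1}$ and
$$H(1,y)=-a(\sqrt{k+1}-y)(1-y^2-2ay).$$
For $y\in(0,1)$, this is positive exactly when $y>\omega_k=w(1)$.

Suppose that $dw/db>0$ at some $b_0\in(0,1)$. Then $b\mapsto H(b,w(b))$ is positive at $b_0$. It has no first zero in $(b_0,1)$: at such a point (13) gives $dw/db=0$, so its derivative would be $\partial H/\partial b>0$. Therefore $w$ increases on $[b_0,1]$, and $w(1)>w(b_0)$. But
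$$H(1,w(b_0))>H(b_0,w(b_0))>0$$
implies $w(b_0)>w(1)$. This contradiction shows that $w$ is nonincreasing. In particular $\omega_k\le w(b)<1$.

**Step 5: conclusion.** Let $0<b<1$ and $Q(b)>0$. If $z\ge w(b)$, then (12) and Step 4 show that $Q$ is nondecreasing on $[b,1]$. Otherwise they show that $Q$ is nonincreasing on $[0,b]$. In both cases $Q(b)\le\max(q_k(z),q_{k+1}(z))$. With Step 1, this proves Theorem 4.

By the central limit theorem, $q_k(z)\to\Phi(-z)$. If $z\ge1$, then $z>w(b)$ for all $b$ and $k$. So $q_k(z)$ is nondecreasing in $k$, and $\Psi(z)=\Phi(-z)$.

If $z<1$, then $Q>0$ throughout, and (12) gives $q_k(z)>q_{k+1}(z)$ as soon as $\omega_k>z$. The sequence thus eventually decreases strictly to $\Phi(-z)$, so $\Psi(z)>\Phi(-z)$. If $z\le\omega_1=(\sqrt3-1)/\sqrt2$, it is nonincreasing from the start, and $\Psi(z)=q_1(z)=1-e^{z-1}$. ∎

### Proof of Lemma 5

(i) The variable $Y=\sum\xi_i(E_i-1)$ has a density bounded by $1/V$. Conditioning on $E_0$ gives
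$$K(\xi)=P(Y\le E_0-S)\le P(Y\le-zV)+(u+1)/V.$$
Write $Y=Y_+-Y_-$, where $Y_\pm=\sum\max(\pm\xi_i,0)(E_i-1)$. These two variables are independent. Call their variances $V_\pm^2$. Theorem 4 gives $P(Y_++Y_-\le-zV)\le\Psi(z)$. It therefore suffices to show that the Kolmogorov distance $d$ between $Y_+-Y_-$ and $Y_++Y_-$ is at most $7/V$. We may assume $V_->0$.

Let $\gamma=E|E_1-1|^3=12/e-2$. The weights of $Y_-$ are at most one, so the third absolute moments of its summands add up to at most $\gamma V_-^2$. For a standardized sum of independent centered variables, both the uniform and the $L^1$ distance between its c.d.f. and $\Phi$ are at most the sum of the standardized third absolute moments. These are the Berry–Esseen theorem [17] and its $L^1$ version [10].

By the symmetry of the normal law, the c.d.f.s of $Y_-$ and $-Y_-$ differ by at most $2\gamma/V_-$ uniformly, and by at most $2\gamma$ in $L^1$. The first bound gives $d\le2\gamma/V_-$. If $V_+>0$, the second gives $d\le2\gamma/V_+$, because the density of $Y_+$ is at most $1/V_+$. Since $\max(V_+,V_-)\ge V/\sqrt2$, we get $d\le2\sqrt2\,\gamma/V<7/V$.

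(ii) Put $y_i=1+\xi_i\ge0$. Then
$$K(\xi)\le P\Big(\sum y_iE_i\le4n\Big)+P(\Gamma_{n+1}>4n).$$
The second term is at most $1/n$ by Chebyshev's inequality. By the exponential Markov inequality, the first is at most
$$e\prod_i\Big(1+\frac{y_i}{4n}\Big)^{-1}\le\frac{4en}{n+S}.\qquad∎$$

### Proof of Theorem 6

Let $F\in\mathcal F_\eta$. By scale invariance we take $\mu=1$. Put $\xi_i=\varphi(X_i)$ and $K_n=K(\xi_1,\dots,\xi_n)$, and consider the event
$$\Omega=\{V_n^2\ge n\eta^3/2,\ \ \bar\ell\ge3(1-g)/4\}.$$
By Chebyshev's inequality, the number of indices with $|\xi_i|\ge\eta$ is below $n\eta/2$ with probability at most $4/(n\eta)$. The variable $\ell(X)$ lies in $[0,1]$ and has mean $1-g\ge\eta$, so the second condition fails with probability at most $16/(n\eta)$. Thus $P(\Omega^c)\le20/(n\eta)$.

We bound $K_n$ on $\Omega\cap\{A_n>zB_n\}$. Set
$$M=\frac{1+4e/\Psi(z)}\eta,\qquad \kappa=2z\sqrt{2M/\eta}.$$

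Suppose first that $\bar X>M$. Then (1) gives $n+S_n\ge n(\eta\bar X-1)\ge4en/\Psi(z)$. Lemma 5(ii) yields $K_n\le\Psi(z)+1/n$.

Suppose next that $\bar X\le M$. Then (5) gives $1-G_n\ge\eta/(2M)$. We also have $0<A_n\le S_n$ and $2z\sqrt{W_nM}\le W_n+z^2M$. By (2),
$$zV_n\le A_n+\frac{(z+\kappa)S_n}{\sqrt n}+W_n+z^2M=S_n+\frac{(z+\kappa)S_n}{\sqrt n}+z^2M .$$
The remainder $W_n$ has cancelled, so we need no estimate of its tail. Considering separately the cases $S_n\ge zV_n$ and $S_n<zV_n$, we obtain
$$S_n\ge zV_n-u,\qquad u=\frac{z(z+\kappa)V_n}{\sqrt n}+z^2M,$$
and Lemma 5(i) applies.

In both cases $K_n\le\Psi(z)+C_0/\sqrt n$, where
$$C_0=1+z(z+\kappa)+(z^2M+8)\sqrt{2/\eta^3}.$$
By (4) and Theorem 3,
$$P(L_n^*(z)>g)\le\Psi(z)+\frac{C_0}{\sqrt n}+\frac{20}{n\eta}.$$
The sharpness of $\Psi(z)$ is shown in the next proof. ∎

### Proof of Theorem 2(i) and (ii)

(i) Choose $\eta$ with $F\in\mathcal F_\eta$. For $z=0$ the limits $L_n$ and $L_n^*$ coincide. For $0<z'<z$,
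$$\{\rho_nA_n>zB_n\}\subset\{A_n>z'B_n\}\cup\{\rho_n>z/z'\}.$$
Since $\rho_n\to1$ in probability, Theorem 6 bounds the left-hand side of (3) by $\Psi(z')$. Now let $z'\uparrow z$.

(ii) Let $\lambda_1,\lambda_2,\dots$ list the positive rationals, each infinitely often. Put $n_0=1$ and $x_0=2$. For $j\ge1$, put $p_j=\lambda_j/n_j$ and $x_j=p_j^{-1/\alpha}$. Since $1/2<1/\alpha<1$, we can choose the integers $n_j>n_{j-1}$ recursively so large that
$$x_j\ge2j\sqrt{n_j}\,x_{j-1},\qquad p_jx_j\le2^{-j}/n_{j-1}.$$
Then $p_1\le1/4$ and $p_{j+1}\le p_j/2$. Let $J=x_j$ with probability $p_j$ for $j\ge1$, and $J=0$ otherwise. Let $X=U+J$, where $U$ is independent of $J$ and uniform on $[1,2]$. The law of $X$ is absolutely continuous, and $P(J\ge x)\le2x^{-\alpha}$.

Fix a rational $\lambda>0$, and let $n=n_j\to\infty$ along the indices with $\lambda_j=\lambda$. The number $N_j$ of observations with $J=x_j$ converges in law to a Poisson variable $N$ of mean $\lambda$. Moreover $nE[J;J>x_j]\le2^{-j}$. So larger values of $J$ are absent with probability tending to one, and they contribute $o(1)$ to the centering of $S_n$.

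By (1),
$$\varphi(X)=(1-g)J\,\mathbf 1\{J\ge x_j\}+R,$$
where $|R|$ is at most a constant times $x_{j-1}$. Since $E\varphi(X)=0$ and $\sqrt n\,x_{j-1}=o(x_j)$, it follows that
$$S_n=(1-g)x_j(N_j-\lambda)+o_P(x_j),\qquad V_n=(1-g)x_j\sqrt{N_j}+o_P(x_j).$$
Lemma 1 now gives
$$\frac{(A_n,B_n)}{(1-g)x_j}\ \xrightarrow{d}\ (N-\lambda,\sqrt N). \tag{14}$$

Suppose that $0<\lambda<k-z\sqrt k$. Then $k>z^2$, so $t-z\sqrt t$ is increasing for $t\ge k$. Hence $N\ge k$ implies $N-\lambda>z\sqrt N$. By (14), the convergence $\rho_n\to1$ and the portmanteau theorem,
$$\limsup_nP(L_n(z)>g)\ge P(N\ge k)=P(\Gamma_k\le\lambda).$$
Let $\lambda\uparrow k-z\sqrt k$ and take the supremum over $k$. This gives equality in (3). By (4), the same argument applies to $L_n^*(z)$, which completes the proof of Theorem 6.

Finally, $G_n+zs_n<g$ is equivalent to $\rho_nA_n<-zB_n$. The limit in (14) satisfies the corresponding strict inequality when $N=0$. Thus $\limsup_nP(G_n+zs_n<g)\ge e^{-\lambda}$, and we let $\lambda\downarrow0$. ∎

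### Proof of Proposition 7

Since $(1-\lambda)/\lambda>z$, we can choose $c>0$ so large that
$$(1-\lambda)\frac{3/2+c}{3/2+c\lambda}>z. \tag{15}$$
At sample size $n$, let $X=U+cnI$. Here $U$ is uniform on $[1,2]$, and $I$ is an independent Bernoulli variable of mean $\lambda/n$.

Then $\mu=3/2+c\lambda$ and $(1-g)\mu\to E\min(U_1,U_2)=4/3$. On $[1,2]$, the function $\varphi$ converges uniformly to a polynomial of degree two. Hence these laws lie in a fixed $\mathcal F_\eta$ for all large $n$.

The count $N_n=\sum I_i$ converges in law to a Poisson variable $N$ of mean $\lambda$. We have
$$\bar X=3/2+cN_n+o_P(1),\qquad \bar X(1-G_n)=\frac1{n^2}\sum_{i,j}\min(X_i,X_j)=4/3+o_P(1).$$
So $\rho_n=(3/2+cN_n)/(3/2+c\lambda)+o_P(1)$, and $\bar X$, $1/(1-G_n)$ and $W_n$ are bounded in probability. The derivation of (14) therefore applies with $cn$ in place of $x_j$. It gives
$$\frac{\rho_nA_n-zB_n}{(1-g)cn}\ \xrightarrow{d}\ \frac{3/2+cN}{3/2+c\lambda}(N-\lambda)-z\sqrt N .$$
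By (15), the limit is positive whenever $N\ge1$, an event of probability $1-e^{-\lambda}$. ∎
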